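# Learning from Ranking Feedback: A Short Regret Proof via Changing One Item at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner who repeatedly offers at most $q$ items and observes a ranking drawn from a random utility model with $d$-dimensional linear utilities. Strachan, Vakili, Spaan and Olkhovskaya proved that a phased elimination algorithm has regret $\tilde O(d\sqrt{T/q})$ when $q\le\sqrt d$. We give a short proof for the same algorithm under the same assumptions. Changing the noise of one item yields the confidence interval, with no combinatorial design. Exchanging one item of an assortment yields a matrix inequality that controls all pairs at once, with no analysis of the push-down phase. The only result we quote is McDiarmid's inequality. The proof also saves a factor $\sqrt{\log T}$ and shows that the push-down phase can be deleted. After a change of normalisation, it extends to $q\le d$.

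## 1 Introduction

An evaluator who orders $q$ options supplies $\binom q2$ comparisons at once. These comparisons are dependent, because each option takes part in $q-1$ of them. A regret analysis must account for this dependence. It must also show that rankings of the offered options are informative about those left out.

**Problem setting.** In each of $T$ rounds, a learner offers an *assortment* of at most $q$ items. Their utilities are linear in an unknown parameter, and the learner sees only the order of these utilities after independent noise is added. Regret compares the best item with the average item offered.

**Existing theoretical results.** Strachan et al. [2026, Theorem 3.7] proved the bound $\tilde O(\dot\mu_{\min}^{-1}d\sqrt{T/q})$ for $q\le\sqrt d$, where $\dot\mu_{\min}$ bounds the slope of the comparison probability from below. To our knowledge, theirs is the only existing proof.

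Its statistical part uses Baranyai's theorem to partition the comparisons into matchings, estimates a subgaussian norm, and takes a union bound over coordinates. Its geometric part bounds the uncertainty of the last exploration assortment and assigns every other item a nearby representative in it. A separate *push-down* phase then reduces the uncertainty between representatives, and a case analysis combines the estimates.

**Approach.** We shorten both parts by changing one item at a time. The noise of one item affects at most $q-1$ comparisons. This gives bounded differences for the *norm* of the noise vector, and their squares sum to at most $2d$.

For the geometric part, fix an item and a round. If the item is offered, its differences from the other offered items enter the design matrix directly. If it is not, the selection rule shows that these differences are already small on average. Both facts fit into one matrix inequality, which we sum over the rounds.

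**Contributions.** Our main contribution is a complete, simpler proof of the regret theorem (Theorem 3.3), including its confidence interval (Theorem 3.1).

| Step | Strachan et al. [2026] | This paper |
|---|---|---|
| Concentration | Baranyai's theorem, a parity reduction, subgaussian norms, a union bound over coordinates | One bounded differences calculation |
| Uncertainty of all pairs | Determinant potential, an exchange, representatives found by two pigeonhole steps, a push-down lemma, three cases | Determinant potential and one summed exchange inequality |
| Regret | Two phase lengths calibrated to a target accuracy | Every gap in round $t$ is bounded by a multiple of $t^{-1/2}$ |

The argument also answers two questions from their conclusion: the push-down phase is unnecessary, and the rate is attainable for all $q\le d$. We do not revisit their lower bound, which concerns a multi-set variant.

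**Notation.** We write $v^{\otimes2}=vv^\top$ and $\|v\|_V^2=v^\top Vv$, and $\preceq$ denotes the Loewner order. For positive definite $V$ and $\gamma\ge0$,

$$
v^{\otimes2}\preceq\gamma V\iff\|v\|_{V^{-1}}^2\le\gamma,
\qquad\text{and}\qquad
(v-w)^{\otimes2}\preceq2v^{\otimes2}+2w^{\otimes2}.
\tag{1}
$$

The first holds because the largest eigenvalue of $(V^{-1/2}v)^{\otimes2}$ is $\|v\|_{V^{-1}}^2$. In the second, the two sides differ by $(v+w)^{\otimes2}$. Logarithms are natural, $q\ge2$ and $T\ge3$.

## 2 Learning Framework

The model and the estimator are those of Strachan et al. [2026].

### 2.1 Ranking Feedback

The item set $\mathcal A$ is a finite subset of the Euclidean unit ball of $\mathbb R^d$. The unknown parameter satisfies $\|\theta^*\|_2\le S$ for a known $S>0$. On offering $A_t\subseteq\mathcal A$, the learner observes the order of the numbers $\langle\theta^*,x\rangle+\zeta_{t,x}$, $x\in A_t$. The noise variables are i.i.d. across items and rounds.

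**Assumption 2.1.** For independent copies $\zeta,\zeta'$ of the noise, $\zeta-\zeta'$ has no atoms. Its distribution function $\mu$ is differentiable on $[-2S,2S]$, and $\dot\mu_{\min}:=\min\{1,\inf_{|r|\le2S}\dot\mu(r)\}>0$.

This assumption is in force throughout.

### 2.2 Rank Breaking

Fix an ordering of $\mathcal A$, and consider rankings of assortments $A_1,\dots,A_n$. A *comparison* $e=(k,x,y)$ consists of an index $k$ and two items $x,y\in A_k$, with $x$ before $y$ in the fixed ordering. Put

$$
v_e=x-y,\qquad Y_e=\mathbb I\{\langle\theta^*,v_e\rangle>\zeta_{k,y}-\zeta_{k,x}\}.
$$

Thus $Y_e$ indicates that $x$ is ranked above $y$. For fixed assortments, $\mathbb EY_e=\mu(\langle\theta^*,v_e\rangle)$. Given $\lambda>0$, define

$$
M(A)=\frac1{q-1}\sum_{\{x,y\}\in\binom A2}(x-y)^{\otimes2},
\qquad
V_k=\lambda I+\sum_{j=1}^kM(A_j),
$$

$$
h(\theta)=\lambda\theta+\frac1{q-1}\sum_e\big(\mu(\langle\theta,v_e\rangle)-Y_e\big)v_e .
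$$

The rank breaking estimator $\hat\theta$ minimises $\|h(\theta)\|_{V_n^{-1}}$ over $\|\theta\|_2\le S$. This is the objective of Strachan et al., with the factor $q-1$ moved inside the norm.

### 2.3 Regret

Let $x^*$ be an item of largest utility, and let $\Delta_x=\langle\theta^*,x^*-x\rangle\in[0,2S]$ be the gap of $x$. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\frac1{|A_t|}\sum_{x\in A_t}\Delta_x .
$$

**Assumption 2.2.** The assortment size satisfies $q\le\sqrt d$.

## 3 Algorithm and Analysis

We first prove the confidence interval and then the regret bound. The two extensions in Section 3.3 are not needed for either.

### 3.1 Confidence Interval via Bounded Differences

**Theorem 3.1.** *Let $A_1,\dots,A_n$ be fixed assortments of size at most $q$. Let $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $v\in\mathbb R^d$,*

$$
|\langle\hat\theta-\theta^*,v\rangle|\le\frac4{\dot\mu_{\min}}\sqrt{d\log(2/\delta)+\lambda S^2}\;\|v\|_{V_n^{-1}} .
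$$

This is the interval of Strachan et al. [2026, Theorem 3.1], with an explicit constant and with $\log(2/\delta)$ in place of $\log(d/\delta)$.

We use the bounded differences inequality [McDiarmid, 1989] in the following form. Let $Z$ be a real measurable function of finitely many independent variables. Suppose that changing the $i$th variable changes $Z$ by at most $b_i$, and that $\sum_ib_i^2\le\nu$ for some $\nu>0$. Then $\mathbb P(Z\ge\mathbb EZ+r)\le e^{-2r^2/\nu}$ for all $r>0$.

In this subsection, write $V=V_n$ and $\xi=\frac1{q-1}\sum_e(Y_e-\mathbb EY_e)v_e$.

**Lemma 3.2.** *With probability at least $1-\delta$, we have $\|\xi\|_{V^{-1}}\le\sqrt{d/2}+\sqrt{d\log(1/\delta)}$.*

*Proof.* Index the noise variables by $i=(k,x)$, and write $e\ni i$ if comparison $e$ uses variable $i$. Set

$$
w_e=\frac{\|v_e\|_{V^{-1}}}{q-1},\qquad b_i=\sum_{e\ni i}w_e .
$$

By the triangle inequality, changing variable $i$ changes $\|\xi\|_{V^{-1}}$ by at most $b_i$. Each variable is used by at most $q-1$ comparisons, and each comparison uses two variables. Cauchy–Schwarz therefore gives

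$$
\sum_ib_i^2\le2(q-1)\sum_ew_e^2=2\operatorname{tr}\big(V^{-1}(V-\lambda I)\big)\le2d .
$$

Comparisons with no common variable are independent, and any two indicators have covariance at most $1/4$ in absolute value. Expanding the square gives

$$
\mathbb E\|\xi\|_{V^{-1}}^2\le\frac14\sum_i\sum_{e,f\ni i}w_ew_f=\frac14\sum_ib_i^2\le\frac d2 .
$$

Hence $\mathbb E\|\xi\|_{V^{-1}}\le\sqrt{d/2}$. Apply the bounded differences inequality with $\nu=2d$ and $r=\sqrt{d\log(1/\delta)}$. ∎

The rest is the usual argument for generalised linear models [Filippi et al., 2010].

*Proof of Theorem 3.1.* For $r,r'\in[-2S,2S]$ we have $(\mu(r)-\mu(r'))(r-r')\ge\dot\mu_{\min}(r-r')^2$. Since also $\dot\mu_{\min}\le1$,

$$
\dot\mu_{\min}\|\hat\theta-\theta^*\|_V^2
\le\langle h(\hat\theta)-h(\theta^*),\hat\theta-\theta^*\rangle
\le2\|h(\theta^*)\|_{V^{-1}}\|\hat\theta-\theta^*\|_V .
$$

The last step uses $\|h(\hat\theta)\|_{V^{-1}}\le\|h(\theta^*)\|_{V^{-1}}$. Now $h(\theta^*)=\lambda\theta^*-\xi$ and $V\succeq\lambda I$. On the event of Lemma 3.2, it follows that

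$$
\|h(\theta^*)\|_{V^{-1}}\le\sqrt\lambda S+\sqrt{d/2}+\sqrt{d\log(1/\delta)}\le\sqrt{3\big(\lambda S^2+d\log(2/\delta)\big)} .
$$

Cauchy–Schwarz and $2\sqrt3\le4$ finish the proof. ∎

### 3.2 Regret of Phased Elimination

Fix constants $C\ge4$, $c>0$ and $c'\ge0$, and let

$$
\beta=\frac{C^2}{\dot\mu_{\min}^2}\big(d\log(dT^2)+\lambda S^2\big),
\qquad
H=\frac{d\,(\log(dT)+S^2)}{\dot\mu_{\min}^2}.
$$

With $\varepsilon_\ell=2S\,2^{-\ell}$, the exploration and push-down lengths are

$$
E_\ell=\Big\lceil\frac{cB\,d\log T}{q\,\varepsilon_\ell^2}\Big\rceil,
\qquad
P_\ell=\Big\lceil\frac{c'B\,(q-1)}{\varepsilon_\ell^2}\Big\rceil .
$$

Strachan et al. take $B=d\log T+dS^2$ in their Section 3.2 and, up to constant factors, $B=\beta$ in their Appendix C. We allow any $B\in[S^2,2C^2H]$, which covers both.

**Algorithm 1** [Strachan et al., 2026]. Set $\mathcal A_0=\mathcal A$. Run phases $\ell=1,2,\dots$ until $T$ rounds have been played. Each phase starts from $V_0=\lambda I$ and uses only its own data.

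1. *Explore.* For $k=1,\dots,E_\ell$, offer a $q$-subset $A_k$ of $\mathcal A_{\ell-1}$ maximising
$$
\operatorname{tr}\big(V_{k-1}^{-1}M(A)\big)=\frac1{q-1}\sum_{\{x,y\}\in\binom A2}\|x-y\|_{V_{k-1}^{-1}}^2 .
$$
Break ties by a fixed rule. If fewer than $q$ items remain, offer all of them.
2. *Push down.* Offer the last assortment $P_\ell$ more times.
3. *Eliminate.* Let $\theta_\ell$ and $F_\ell$ be the estimator and design matrix of the whole phase. Let $\mathcal A_\ell$ consist of those $y\in\mathcal A_{\ell-1}$ with
$$
\langle\theta_\ell,x-y\rangle\le\sqrt\beta\,\|x-y\|_{F_\ell^{-1}}\quad\text{for all }x\in\mathcal A_{\ell-1}.
\tag{2}
$$

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, for every $\lambda\in[2\sqrt d,2d]$, Algorithm 1 satisfies*

$$
R_T=O\left(\frac d{\dot\mu_{\min}}\sqrt{\frac{T\log T\,(\log(dT)+S^2)}q}\right)
=\tilde O\left(\frac1{\dot\mu_{\min}}\frac d{\sqrt q}\sqrt T\right).
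$$

*The constant in $O(\cdot)$ depends only on $C,c,c'$.*

For fixed $S$, the logarithmic factor is at most of order $\log(dT)$, compared with $\log^{3/2}(dT)$ in the original proof. The choice $c'=0$ deletes the push-down phase.

The main step concerns a single round.

**Lemma 3.4.** *Let $V$ be positive definite. Let $A$ maximise $\operatorname{tr}(V^{-1}M(A))$ over the $q$-subsets of a finite set $\mathcal X$, and call the maximum $s$. Then, for all $x,y\in\mathcal X$,*

$$
(x-y)^{\otimes2}\preceq4M(A)+\frac{8s}qV .
$$

*Proof.* We claim that every $x\in\mathcal X$ satisfies

$$
\sum_{z\in A}(x-z)^{\otimes2}\preceq(q-1)M(A)+2sV .
\tag{3}
$$

If $x\in A$, the left side is part of the sum defining $(q-1)M(A)$. If $x\notin A$, replacing any $u\in A$ by $x$ cannot increase the objective, so

$$
\sum_{z\in A\setminus\{u\}}\|x-z\|_{V^{-1}}^2\le\sum_{z\in A\setminus\{u\}}\|u-z\|_{V^{-1}}^2 .
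$$

Sum over $u$ and divide by $q-1$ to get $\sum_{z\in A}\|x-z\|_{V^{-1}}^2\le2s$. By (1), the left side of (3) is then at most $2sV$, which proves the claim.

Finally, average $(x-y)^{\otimes2}\preceq2(x-z)^{\otimes2}+2(y-z)^{\otimes2}$ over $z\in A$, and apply (3) to $x$ and to $y$. ∎

We now sum over a phase. Put $K=20\,d\log T/q$.

**Lemma 3.5.** *In the setting of Theorem 3.3, every completed phase $\ell$ with $E_\ell<T$ satisfies $\|x-y\|_{F_\ell^{-1}}^2\le K/E_\ell$ for all $x,y\in\mathcal A_{\ell-1}$.*

*Proof.* Let $n=E_\ell$. Since $V_n\preceq F_\ell$, by (1) it suffices to show $n(x-y)^{\otimes2}\preceq KV_n$.

If fewer than $q$ items remain, $x$ and $y$ are offered in every round. Then $n(x-y)^{\otimes2}\preceq(q-1)V_n$, and $q-1\le d/q\le K$.

Otherwise, put $s_k=\operatorname{tr}(V_{k-1}^{-1}M(A_k))$. Summing Lemma 3.4 and using $V_{k-1}\preceq V_n$ gives

$$
n(x-y)^{\otimes2}\preceq\Big(4+\frac8q\sum_{k=1}^ns_k\Big)V_n .
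\tag{4}
$$

The standard determinant argument bounds this sum. We have $\operatorname{tr}M(A_k)\le2q\le\lambda$, so $s_k\le1$ and $V_n\preceq\lambda(1+n)I\preceq\lambda TI$. Also, $\det(I+N)\ge1+\operatorname{tr}N$ for positive semidefinite $N$. Taking $N=V_{k-1}^{-1/2}M(A_k)V_{k-1}^{-1/2}$ yields

$$
\sum_{k=1}^ns_k\le2\sum_{k=1}^n\log(1+s_k)\le2\sum_{k=1}^n\log\frac{\det V_k}{\det V_{k-1}}\le2d\log T .
$$

The factor in (4) is thus at most $4+16\,d\log T/q\le K$. ∎

*Proof of Theorem 3.3.* Given the history before a phase, its assortments are fixed. Apply Theorem 3.1 conditionally, with $\delta=T^{-2}$, to each of the at most $T$ completed phases. Since $d\ge2$ and $C\ge4$, with probability at least $1-1/T$ they all satisfy

$$
|\langle\theta_\ell-\theta^*,v\rangle|\le\sqrt\beta\,\|v\|_{F_\ell^{-1}}\quad\text{for all }v .
$$

The complementary event contributes at most $2S$ to $R_T$.

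On the good event, $x^*$ always passes test (2), because $\langle\theta^*,x-x^*\rangle\le0$. Suppose $y$ is offered in phase $\ell+1$, where $\ell\ge1$. It passed (2) against $x^*$, so Lemma 3.5 gives

$$
\Delta_y\le2\sqrt\beta\,\|x^*-y\|_{F_\ell^{-1}}\le2\sqrt{\beta K/E_\ell}.
\tag{5}
$$

It remains to use the geometric growth of the phases. Write $E_\ell=\lceil a4^{\ell-1}\rceil$, where $a=cBd\log T/(qS^2)\ge c$. Since $q-1\le d/q$,

$$
E_\ell+P_\ell\le2+(1+c'/c)\,a4^{\ell-1}\le\rho\,a4^{\ell-1},
\qquad\rho:=\frac{2+c+c'}c .
$$

A round $t$ in phase $\ell+1$ therefore has $t\le\rho a(1+4+\dots+4^\ell)\le6\rho E_\ell$. By (5), the items offered in it have gaps at most $2\sqrt{6\rho\beta K/t}$.

A round $t$ in the first phase has $t\le\rho a$. Its gaps are at most $2S\le2S\sqrt{\rho a/t}\le2\sqrt{\rho cBK/t}$.

Using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we conclude that

$$
R_T\le4\sqrt{\rho\,(6\beta+cB)\,KT}+2S .
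$$

The theorem follows from $\beta,B\le2C^2H$ and $S^2\le H$. ∎

### 3.3 Two Extensions

**Corollary 3.6 (Larger assortments).** *Let $2\le q\le d$, $\lambda\in[2q,2d]$ and $c'=0$. In a phase with $m$ active items, where $2\le m<q$, replace $q-1$ by $m-1$ in the definitions of $M$ and $h$. Then the bound of Theorem 3.3 holds without Assumption 2.2.*

*Proof.* Beyond $q\le d$, Assumption 2.2 was used only to ensure $\lambda\ge2q$, to bound $P_\ell$, and to treat phases with $m<q$ in Lemma 3.5. The first two uses are covered by the hypotheses, and a phase with $m=1$ is trivial.

For $2\le m<q$, Theorem 3.1 and Lemma 3.4 apply with $m$ in place of $q$. Every active item is offered, so (3) holds without the term $2sV$. Hence $(x-y)^{\otimes2}\preceq4M(A_k)$ in each round, and $n(x-y)^{\otimes2}\preceq4V_n\preceq KV_n$. ∎

The search over all $q$-subsets can also be avoided.

**Corollary 3.7 (Sequential selection).** *When at least $q$ items are active, build each exploration assortment as follows, with $V$ the current design matrix. Let $z_1$ be the first active item. For $i=2,\dots,q$, let $z_i$ maximise $\sum_{j<i}\|z-z_j\|_{V^{-1}}^2$ over the active items $z$ not yet chosen. This takes $O(q|\mathcal A|)$ distance evaluations, and Theorem 3.3 and Corollary 3.6 remain valid.*

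*Proof.* Keeping running sums gives the stated cost. Let $A=\{z_1,\dots,z_q\}$ and $s=\operatorname{tr}(V^{-1}M(A))$. An active item $x\notin A$ was a candidate at every step. Summing over the steps gives

$$
\sum_{j=1}^q(q-j)\|x-z_j\|_{V^{-1}}^2\le(q-1)s .
$$

The weights $\omega_j=2(q-j)/(q-1)$ lie in $[0,2]$ and sum to $q$. As in (3), every active $x$ therefore satisfies

$$
\sum_j\omega_j(x-z_j)^{\otimes2}\preceq2(q-1)M(A)+2sV .
$$

Averaging with these weights gives the conclusion of Lemma 3.4 with $8M(A)$ in place of $4M(A)$. The remaining proofs apply with $K=24\,d\log T/q$. ∎

## 4 Related Literature

**Rank breaking.** Hajek et al. [2014] analyse full rank breaking for the Plackett–Luce model. They give weight $1/(m-1)$ to comparisons from an $m$-item ranking, which is the normalisation in Corollary 3.6. Zhu et al. [2023] obtain confidence bounds for linear utilities. Strachan et al. [2026] sharpen these by splitting the comparisons into independent groups, an idea they credit to Negahban et al. [2018].

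Applying bounded differences to U-statistics and to norms of random sums is a textbook technique [Boucheron et al., 2013; Wainwright, 2019]. Lemma 3.2 applies it to the latent item noises, in the norm of the design matrix.

**Linear and duelling bandits.** Our proof retains three standard ingredients that Strachan et al. also use. These are the estimator argument of Filippi et al. [2010], the determinant potential [Abbasi-Yadkori et al., 2011; Oh and Iyengar, 2021], and phased elimination [Lattimore and Szepesvári, 2020, Chapter 22]. The notion of regret comes from Saha [2021].

**Ranking feedback and assortment selection.** Comparing a maximising assortment with a one-item exchange is taken from Strachan et al. [2026, Appendix C.2]. They apply it to the last exploration assortment to find representatives. The new step here is the matrix inequality (3), which also covers offered items and can be summed over all rounds.

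The rule in Corollary 3.7 is a version of the greedy dispersion heuristic of Ravi et al. [1994]. Lee et al. [2025] also build assortments greedily, but may stop before reaching size $q$. Their suboptimality bounds depend on the sizes actually offered.

## 5 Conclusion and Discussion

The $1/\sqrt q$ gain from ranking feedback rests on two short estimates. The squared influences of the item noises sum to at most $2d$, and every active pair satisfies the one-round inequality of Lemma 3.4. With these, the standard analysis of phased elimination gives the theorem of Strachan et al. [2026].

The proof also locates the role of $q\le\sqrt d$. Once the push-down phase is removed and $\lambda\ge2q$, the assumption only compensates for dividing by $q-1$ when fewer than $q$ items remain. We have not addressed the range $q>d$ or the optimal dependence on $\dot\mu_{\min}$.
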